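# The Exact Value of Interaction in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning (IL) from $N$ episodes in $\mu$-recoverable MDPs with $S$ states, $A$ actions and horizon $H$. Rajaraman et al. [1] showed that a learner with an expert oracle can achieve suboptimality $O(\mu SH\log(A)/N)$, and that this is optimal up to the logarithm when $N\ge SH$. We determine the minimax suboptimality including its leading constant. As $S$, $H$ and $N/S$ grow, it equals $(1+o(1))(1-1/A)\mu SH/N$. This is $e$ times the bound available when actions do not affect the state distribution. The lower bound uses a fixed MDP that acts as an adaptive adversary, even against learners that see the expert's action before choosing their own. We also find the leading constant without interaction, and the order of both minimax risks at every sample size. Finally, we show that the reduction of IL to online learning is exactly optimal for general classes of time-varying experts. At every $N$, the minimax suboptimality per step converges as $H\to\infty$ to a limit given by the value of an online prediction game. For two actions, the constant in the $\mu H/N$ rate is the randomized Littlestone dimension of the class.

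## 1 Introduction

A policy trained on demonstrations can leave the states that the demonstrations cover, after which its errors compound [3]. DAGGER [4] addresses this by asking the expert to label the states that the learner itself visits. Its analysis treats those states as if an adversary had chosen them. In fact they come from a fixed MDP, which keeps no record of earlier episodes and which the learner helps to steer. This paper asks whether any learner can exploit the difference.

**Notation:** An episodic MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A\ge2$. Its transitions and rewards may depend on the time $t\in[H]$, and rewards lie in $[0,1]$. The learner does not know the MDP and does not observe rewards. We write $J(\pi)$ for the expected total reward of $\pi$. The expert $\pi^*$ is deterministic, with value functions $V_t^{\pi^*}$ and $Q_t^{\pi^*}$. A *mistake* is an action that differs from the expert's. Throughout,

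$$\kappa=1-1/A,\qquad \mu_-=\min\{\mu,1\},\qquad \mu_+=\max\{\mu,1\}.$$

The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

**Definition 1** (No-interaction setting). *The learner's only data are $N$ independent trajectories of $\pi^*$.*

**Definition 2** (Active setting). *The learner runs $N$ episodes, one after another. At each step it may ask for the expert's action at the current state before choosing its own.*

In both settings the output policy $\widehat\pi$ is evaluated in a further *test episode*, without the expert. Our lower bounds allow $\widehat\pi$ to be randomized and history dependent.

**Definition 3** ($\mu$-recoverability [4, 1]). *An instance is $\mu$-recoverable if $V_t^{\pi^*}(s)-Q_t^{\pi^*}(s,a)\le\mu$ for all $t,s,a$.*

Let $\mathfrak R_{\rm act}$ and $\mathfrak R_{\rm off}$ be the minimax values of $\mathbb E[J(\pi^*)-J(\widehat\pi)]$ over $\mu$-recoverable instances in the active and no-interaction settings. Theorems 1–3 of [1] give

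$$\mathfrak R_{\rm act}\le\frac{4\mu SH\log A}{N},\qquad \mathfrak R_{\rm act}\gtrsim\frac{\mu SH}{N}\ \text{ if }N\ge SH,\qquad \mathfrak R_{\rm off}\gtrsim\min\Big\{H,\frac{SH^2}{N}\Big\}\ \text{ if }A\ge H,\ \mu\ge1 .$$

Our main result replaces the first two bounds by an asymptotic equality.

**Informal Theorem 1** (Formal version: Theorems 1 and 2). *Uniformly in $A$ and $\mu$, as $S$, $H/\mu_+$ and $N/(\mu_+S)$ tend to infinity,*

$$\mathfrak R_{\rm act}=(1+o(1))\,\frac{\kappa\mu SH}{N}.$$

The lower bounds of [1, 2] draw states from a fixed distribution and charge the learner for the mass it has not seen. That mass is at most $S/(eN)$ in expectation, so this approach falls short by a factor of at least $e$. Our instance instead uses the learner's behavior to search for states it has not seen. Without interaction, the fixed-distribution approach does give the right constant.

**Informal Theorem 2** (Formal version: Theorems 3 and 4). *As $S$, $H$ and $N/(SH)$ tend to infinity,*

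$$\mathfrak R_{\rm off}=(1+o(1))\,\frac{\kappa\min\{1,\kappa\mu\}\,SH^2}{2eN}.$$

*Both minimax risks are also determined up to absolute constants without the conditions $N\ge SH$, $A\ge H$ and $\mu\ge1$.*

When both limits apply, interaction therefore reduces the minimax suboptimality by the factor $(1+o(1))\,H\min\{1/\mu,\kappa\}/(2e)$. We next turn to function approximation.

**Definition 4** ($\mathcal F$-expert setting). *Let $\mathcal F$ be a nonempty class of maps from a set $\mathcal X$ to $\mathcal A$, all of which agree at a blank feature $\bot\in\mathcal X$. The learner is given a finite state space of arbitrary size and a feature map $\phi:\mathcal S\to\mathcal X$. The expert satisfies $\pi_t^*=f_t\circ\phi$ for unknown $f_1,\dots,f_H\in\mathcal F$.*

Linear experts with a fixed tie-breaking rule are an example, with the all-zero features as the blank.

**Informal Theorem 3** (Formal version: Theorems 5 and 6). *For every $\mathcal F$, $N$ and $\mu$, DAGGER with an optimal online predictor and optimal mixture weights attains the minimax suboptimality per step as $H\to\infty$. If the optimal expected mistake bound $\mathsf M(\mathcal F)$ is finite, the minimax suboptimality is $(1+o(1))\,\mathsf M(\mathcal F)\mu H/N$ as $H,N\to\infty$.*

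### 1.1 Related Work

The closest work is [1], which builds on the minimax analysis of [2] and the reductions of [3, 4]. Foster, Block and Misra [5] analyze behavior cloning and DAGGER for finite policy classes, and show that interaction does not improve the worst case over all classes. Li and Zhang [6] show that it helps when annotations are charged per state. Recent work finds further benefits for noisy experts [7] and under value realizability [8]. To our knowledge, no earlier result identifies the minimax constant under recoverability, either for tabular experts or for a given class.

In online learning, the optimal mistake bound is the Littlestone dimension for deterministic binary predictors [9] and the randomized Littlestone dimension for randomized ones [10].

Our upper bounds are short refinements of the arguments in [2, 4]; the main contribution is the lower bounds. The rare-state distribution in Theorems 3 and 4 comes from [2]. The zero-mean score in Theorem 5 is in the spirit of fingerprinting codes [11]. Diluting a hard instance with uninformative episodes, as in Theorem 6, is a standard device [12].

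## 2 IL with $\mu$-recoverability

Let $\pi^i$ play the expert's action at each pair $(t,s)$ visited in the first $i-1$ episodes, and a uniformly random action elsewhere. The learner runs $\pi^1,\dots,\pi^N$ and returns $\pi^i$ for a uniformly random $i\in[N+1]$.

**Theorem 1.** *Let $g_t(s)=V_t^{\pi^*}(s)-\frac1A\sum_aQ_t^{\pi^*}(s,a)$. On every instance, this learner satisfies*

$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\le\frac1{N+1}\sum_{t,s}\max\{g_t(s),0\}.$$

*In particular, $\mathfrak R_{\rm act}\le\kappa\mu SH/(N+1)$.*

This learner needs the expert's labels only after each episode, and its output ignores half of the data on average. Even so, its leading constant cannot be improved.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $A\ge2$, $\mu>0$ and $\delta\in(0,1/20]$,*

$$\min\Big\{S,\ \frac H{\mu_+},\ \frac N{\mu_+S}\Big\}\ge C\delta^{-20}\quad\Longrightarrow\quad\mathfrak R_{\rm act}\ge(1-18\delta)\frac{\kappa\mu SH}{N}.$$

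*This holds even if the learner knows the reward function and the expert is optimal.*

The hard MDP occasionally starts a *quiz*, in which it presents randomly chosen sequences of states called *threads*. Each mistake ends the quiz with a small probability $\beta$ and then triggers a penalty of size $\mu/\beta$. Knowing more threads only lengthens the quiz. As long as a small fraction of the threads is unknown, the test policy almost always pays the penalty.

It remains to limit what a quiz reveals during training. A learner that guesses at new states sees about $1/(\kappa\beta)$ of them per quiz, which gives the desired constant. But an active learner can copy the expert and prolong the quiz. To prevent this, a few threads are *decoys*, which end the quiz when the learner makes too few mistakes. A new decoy looks exactly like a new ordinary thread, so copying the expert is as likely to end the quiz as guessing. Only decoys need to count mistakes, so the counters take up a vanishing fraction of the states.

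We now give the corresponding result without interaction.

**Theorem 3.** *Let $\nu=\min\{1,\kappa\mu\}$. Then $\mathfrak R_{\rm off}\le\kappa\nu SH(H+3)/(2eN)$. If $\delta\in(0,1/20]$, $\min\{S,H\}\ge\delta^{-2}$ and $N\ge SH/\delta$, then*

$$\mathfrak R_{\rm off}\ge(1-16\delta)\frac{\kappa\nu SH^2}{2eN}.$$

Outside these asymptotic regimes we determine the order of both risks. Every instance is $H$-recoverable, so we may assume $\mu\le H$.

**Theorem 4.** *For all $S\ge3$, $A\ge2$, $H\ge2$, $N\ge1$ and $0<\mu\le H$,*

$$\mathfrak R_{\rm act}\asymp H\min\Big\{1,\ \mu,\ \frac{\mu S}N\Big\},\qquad\mathfrak R_{\rm off}\asymp\mu_-H\min\Big\{1,\ \frac{SH}N\Big\}.$$

## 3 Function approximation in the active setting

Let $\mathfrak R_{\rm act}(\mathcal F)$ be the minimax suboptimality of active learners over $\mu$-recoverable instances of Definition 4.

A *realizable sequence* consists of features $x_1,x_2,\dots$ and labels $y_j=f(x_j)$ for some $f\in\mathcal F$. An *online predictor* $p$ maps $(x_{1:j},y_{1:j-1})$ to a distribution on $\mathcal A$. Its loss in round $j$ is $\ell_j=1-p(y_j\mid x_{1:j},y_{1:j-1})$. With suprema over realizable sequences, and $w$ ranging over probability vectors on $[N+1]$, define

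$$\varepsilon_N(\mathcal F)=\min_{w,p}\ \sup\ \sum_{j=1}^{N+1}w_j\ell_j,\qquad \mathsf M_k(\mathcal F)=\min_p\ \sup\ \sum_{j=1}^k\ell_j,\qquad \mathsf M(\mathcal F)=\sup_k\mathsf M_k(\mathcal F).$$

Thus $\varepsilon_N(\mathcal F)$ is the best guarantee obtainable by returning a random iterate of an online predictor. For $A=2$, $\mathsf M(\mathcal F)$ equals the randomized Littlestone dimension [10]. This is half the supremum, over binary trees shattered by $\mathcal F$, of the expected length of a random branch.

**Theorem 5.** *For every $\mathcal F$, $N\ge1$ and $\mu>0$, we have $\mathfrak R_{\rm act}(\mathcal F)\le H\min\{1,\mu\varepsilon_N(\mathcal F)\}$. There is an absolute constant $C$ such that, if $\delta\in(0,1/4]$ and $H\ge CN^3\delta^{-5}\log(N/\delta)$, then*

$$\mathfrak R_{\rm act}(\mathcal F)\ge(1-3\delta)\,H\min\{1,\ \mu(\varepsilon_N(\mathcal F)-6\delta)\}.$$

*Consequently,*

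$$\lim_{H\to\infty}\frac{\mathfrak R_{\rm act}(\mathcal F)}H=\min\{1,\mu\varepsilon_N(\mathcal F)\}.$$

The hard MDP plays a separate copy of the online game at each time step. A *level* stored in the state determines which round is presented. The level rises when the learner is more accurate on ordinary examples than on rarely shown decoys. The two kinds are indistinguishable on a first visit, so each training episode opens at most one new level. In the test episode, doing much better than the value of the game raises the level, until the policy reaches a round it has never seen.

For the leading constant, the horizon need not grow as fast as the sample size.

**Theorem 6.** *Fix $\mu>0$ and a class with $0<\mathsf M(\mathcal F)<\infty$. As $\min\{H,N\}\to\infty$,*

$$\mathfrak R_{\rm act}(\mathcal F)=(1+o(1))\,\frac{\mathsf M(\mathcal F)\,\mu H}{N}.$$

**Remark 1.** The class of all labelings of $S$ non-blank features has $\mathsf M(\mathcal F)=\kappa S$, in agreement with Theorem 2. That theorem does not follow from Theorem 6, because a tabular MDP must fit all of its memory into the same $S$ states.

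## 4 Conclusion

We determined the leading constants of tabular IL under $\mu$-recoverability, with and without interaction. Over long horizons, the reduction to online learning loses nothing for any class of time-varying experts in Definition 4. We have not optimized the exponents in Theorems 2 and 5, and we leave open the exact constants at a fixed horizon.

## References

[1] N. Rajaraman, Y. Han, L. F. Yang, J. Liu, J. Jiao, K. Ramchandran. On the value of interaction and function approximation in imitation learning. NeurIPS, 2021.

[2] N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[3] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[4] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

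[5] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[6] Y. Li, C. Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. NeurIPS, 2025.

[7] V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.

[8] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[10] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. COLT, 2023.

[11] G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

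[12] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] K. Fan. Minimax theorems. Proceedings of the National Academy of Sciences, 1953.

[15] D. A. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

## 5 Appendix

Each lower bound places a prior on instances and bounds the average suboptimality, so we may fix the learner's internal randomness. In every hard instance $J(\pi^*)=H$. The suboptimality is then the expectation of the nonnegative *loss* $\sum_t(1-r_t)$, where $r_t$ is the reward at time $t$ of the test episode.

The upper bounds use the performance difference lemma [13]:

$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{t=1}^H\big[V_t^{\pi^*}(s_t)-Q_t^{\pi^*}(s_t,a_t)\big].\tag{1}$$

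### 5.1 Proof of Theorem 1

For the analysis, run an extra episode with $\pi^{N+1}$. Let $s^i_t$ be the state at time $t$ of episode $i$. By (1),

$$\sum_{i=1}^{N+1}\mathbb E[J(\pi^*)-J(\pi^i)]=\mathbb E\sum_{i,t}g_t(s_t^i)\,\mathbf 1\big\{s_t^i\notin\{s_t^1,\dots,s_t^{i-1}\}\big\}.$$

Each pair $(t,s)$ contributes at most once, which proves the first claim. Under recoverability $g_t(s)\le\kappa\mu$, because the expert's own action has gap zero. ∎

### 5.2 Proof of Theorem 2

**Parameters.** Set

$$m=\lceil10\delta^{-5}\rceil,\quad h=\lceil(1-\delta)\kappa m\rceil,\quad\beta=\frac{\delta^6}{200m^2},\quad\lambda=1-(1-\beta)^h,\quad L=\Big\lceil\frac4{\delta^2\lambda}\Big\rceil,\quad T=Lm+1,$$

$$K=\lfloor(1-2\delta)S\rfloor,\quad K'=\Big\lfloor\frac{\delta S}m\Big\rfloor,\quad G=\Big\lfloor\frac{(1-\delta)H}T\Big\rfloor,\quad q=\frac{(1-3\delta)\lambda KL}N .$$

Since $\beta h/(1+\beta h)\le\lambda\le\beta h$,

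$$(1-\delta)^2\kappa\beta m\le\lambda\le\beta m,\qquad 4\delta^{-2}\le\lambda L\le5\delta^{-2}.\tag{2}$$

Chebyshev's inequality and $\kappa\ge1/2$ give

$$\Pr[\mathrm{Bin}(m,\kappa)<h]\le\frac1{\delta^2m}\le\frac{\delta^3}{10}.\tag{3}$$

We have $\beta\asymp\delta^{16}$ and $T\asymp\delta^{-18}$. For a large enough $C$, the hypothesis therefore implies

$$S\ge 8Lm/\delta^2,\qquad H\ge\max\{T/\delta,\ \mu_+/(\beta\delta^2)\},\qquad N\ge10\mu_+S/\delta^3.$$

It follows that

$$K\ge(1-3\delta)S,\quad K'\ge\frac{\delta S}{2m}\ge\frac{4L}\delta,\quad K+mK'\le S-2,\quad G\ge\frac{(1-2\delta)H}T,\quad q\le\frac\delta{2\mu_+}.\tag{4}$$

**Construction.** The states are an idle state $o$, a penalty state $z$, and $S-2$ quiz states. Episodes start at $o$. The reward is $1-\mu_-$ at $z$ and $1$ elsewhere.

Divide the first $GT$ times into $G$ *segments* of length $T$. Each segment consists of one *gate* time followed by $L$ *slots* of $m$ times. Each slot has $K$ ordinary threads and $K'$ decoy threads of its own.

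At each time in a slot, an ordinary thread has one *role*. A decoy has $m$ roles, indexed by the number of mistakes made earlier in the slot. Independently for each time, the prior assigns these $K+mK'$ roles to quiz states by a uniformly random injection. The expert's actions are independent and uniform over all pairs $(t,s)$.

The transitions are as follows.

1. From $o$ at a gate, a quiz starts in the first slot with probability $q$. Otherwise $o$ leads to $o$.
2. On entering a slot, the quiz draws a uniform decoy with probability $2\lambda$ and a uniform ordinary thread otherwise. It follows the roles of that thread through the slot.
3. After each mistake in a quiz, with probability $\beta$ the quiz *fails* and the next state is $z$.
4. If the quiz completes a decoy without failing and with fewer than $h$ mistakes in that slot, it is *dismissed* and the next state is $o$. After any other completed slot it enters the next slot, or moves to $o$ if there is none in the segment.
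5. From $z$, the next state is $o$ with probability $\beta/\mu_+$ and $z$ otherwise. A quiz state with no role leads to $o$.

The roles store the counts needed in rule 4, so these transitions are Markov. Starting outside $z$, the expert loses nothing. Starting at $z$, it loses at most $\mu_-\mu_+/\beta=\mu/\beta$ in expectation. A mistake leads to $z$ with probability at most $\beta$, and actions at $z$ have no effect. Every instance is therefore $\mu$-recoverable.

Fix a segment. A thread is *new* if no earlier episode has entered it.

**Lemma 1.** *Suppose a training episode enters a slot in which at least half of the decoys are new. Given the past and the event that the drawn thread is new, the quiz fails or is dismissed in this slot with probability at least $\lambda$.*

*Proof.* Include in the past the roles of all visited states and the expert's actions at them. Let $u$ and $u'\ge1/2$ be the fractions of ordinary and decoy threads in the slot that are new. The conditional probability of a decoy is

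$$\frac{2\lambda u'}{2\lambda u'+(1-2\lambda)u}\ge2\lambda u'\ge\lambda .$$

No role of a new thread has been visited. At each step of the thread, the state is therefore uniform among the quiz states not yet seen at that time, and the expert's action is uniform. This holds for either type of thread and any choice of actions.

We may thus draw these $m$ pairs of states and expert actions in advance, independently of the type and of the coins in rule 3. They determine the number $Z$ of mistakes that the learner would make in the slot if the quiz did not fail. Given these pairs, the probability of neither failure nor dismissal is at most

$$(1-\beta)^Z\big(1-\lambda\mathbf 1\{Z<h\}\big)\le1-\lambda.\qquad∎$$

For every episode, draw the gate coin and the thread of each slot in advance, whether or not they are used. Let $Y_\ell$ count the training episodes whose gate coin succeeds and whose thread in slot $\ell$ is a decoy. Training visits at most $Y_\ell$ decoys in that slot. Moreover $Y_\ell\sim\mathrm{Bin}(N,2\lambda q)$, so (2) and (4) give

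$$\mathbb EY_\ell\le2\lambda\cdot\frac{5S}{\delta^2}\le\frac{\delta^4S}{20m}\le\frac{\delta^3K'}{10}.\tag{5}$$

**Lemma 2.** *With probability at least $1-2\delta$, training visits fewer than $(1-\delta)KL$ threads of the segment.*

*Proof.* By (5) and Chebyshev's inequality, $\Pr[Y_\ell>K'/2]\le4/K'$. By (4), with probability at least $1-\delta$, at least half of the decoys in every slot remain new throughout training.

Let $D=\lceil(1-\delta)KL\rceil$ and $\Lambda=\lambda KL$. List the new threads of the segment in the order in which training enters them. For $j\le D$, set $I_j=0$ if the $j$th such thread exists, its slot satisfies the hypothesis of Lemma 1 on entry, and the quiz neither fails nor is dismissed there. Otherwise set $I_j=1$.

Lemma 1 gives $\Pr[I_j=1\mid I_1,\dots,I_{j-1}]\ge\lambda$, so $\sum_jI_j$ stochastically dominates $\mathrm{Bin}(D,\lambda)$. The number of training quizzes in the segment is stochastically dominated by $\mathrm{Bin}(N,q)$. The first binomial has mean at least $(1-\delta)\Lambda$, the second has mean $(1-3\delta)\Lambda$, and both have variance at most $\Lambda$.

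Comparing each with $(1-2\delta)\Lambda$, we see that $\sum_jI_j$ exceeds the number of quizzes except with probability at most $2/(\delta^2\Lambda)\le1/(2K)\le\delta$.

Suppose both good events hold and $D$ threads are visited. Then each $I_j=1$ marks the end of a different quiz, a contradiction. ∎

**Lemma 3.** *With probability at least $(1-6\delta)q$, the test episode contains a failed quiz in the segment.*

*Proof.* Condition on success of the test episode's gate coin. This event has probability $q$ and is independent of the instance and all other randomness. A quiz then starts and fails unless one of the following events occurs.

*(i) The state at the gate is $z$.* A quiz $k+1$ segments earlier starts with probability at most $q$. Its penalty reaches the gate only by lasting at least $kT$ transitions. Since $\beta T\ge\lambda L\ge1$, the probability of (i) is at most

$$q\sum_{k\ge0}(1-\beta/\mu_+)^{kT}\le q\Big(1+\frac{\mu_+}{\beta T}\Big)\le2q\mu_+\le\delta .$$

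*(ii) Training visited at least $(1-\delta)KL$ threads of the segment.* By Lemma 2, this has probability at most $2\delta$.

*(iii) A thread drawn for the test episode is a decoy visited in training.* By (2) and (5), this has probability at most $2\lambda L\cdot\delta^3/10\le\delta$.

*(iv) The quiz is dismissed on a new decoy.* The test policy cannot query the expert. On a new thread, the variable $Z$ from Lemma 1 therefore has law $\mathrm{Bin}(m,\kappa)$. By (3), the probability of (iv) is at most $2\lambda L\cdot\delta^3/10\le\delta$.

*(v) Event (ii) does not occur, but the quiz completes all $L$ slots without failing.* Condition on training, and let $u_\ell$ be the fraction of ordinary threads in slot $\ell$ that are new. Then $\sum_\ell u_\ell\ge\delta L$. Given that the quiz enters slot $\ell$, it fails there with probability at least

$$(1-2\lambda)\,u_\ell\,\Pr[\mathrm{Bin}(m,\kappa)\ge h]\,\lambda\ge u_\ell\lambda/2.$$

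So (v) has probability at most $\exp(-\delta\lambda L/2)\le e^{-2/\delta}\le\delta$.

A union bound completes the proof. ∎

Every failed quiz enters $z$ with at least $\delta H$ steps remaining. The resulting stay in $z$ has expected loss at least

$$\frac\mu\beta\Big(1-(1-\beta/\mu_+)^{\delta H}\Big)\ge(1-\delta)\frac\mu\beta .$$

Different stays are disjoint. Summing over the segments and using (2), (4) and $Lm/T\ge1-\delta$, we obtain

$$\mathfrak R_{\rm act}\ge G(1-6\delta)q(1-\delta)\frac\mu\beta\ge(1-18\delta)\frac{\kappa\mu SH}N.\qquad∎$$

### 5.3 Proofs of Theorems 3 and 4

**Upper bound in Theorem 3.** Let $\widehat\pi$ copy the expert at pairs $(t,s)$ in the data and act uniformly elsewhere. Let $d_t$ be the expert's state distribution at time $t$, and let $\tau$ be the time of the first mistake in the test episode. Then

$$\Pr[\tau=t]\le\kappa\sum_sd_t(s)(1-d_t(s))^N\le\frac{\kappa S}{eN}.$$

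Couple $\widehat\pi$ and $\pi^*$ until time $\tau$. The suboptimality is the expectation of $V_\tau^{\pi^*}(s_\tau)-Q_\tau^{\widehat\pi}(s_\tau,a_\tau)$ on the event $\tau\le H$.

This difference is at most $H-\tau+1$. By (1), it is also at most $\mu+\kappa\mu(H-\tau)$. Since $\kappa\ge1/2$, it is at most $\nu(H-\tau+2)$. The claim follows from $\sum_{t=1}^H(H-t+2)=H(H+3)/2$.

**Rare states.** The lower bounds share one component. While an episode is *free*, it earns reward $1$ and draws each state independently from a fixed distribution. This distribution gives mass $1/(N+1)$ to each of $R\le N+1$ rare states, and the remaining mass to one common state. A mistake at a rare state ends the free period. The expert's actions are independent and uniform under the prior. Put

$$p=\frac{\kappa R}{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac{\kappa R}{e(N+1)} .$$

**Lemma 4.** *Consider $k$ consecutive times, at the first of which the test episode is surely free. In either interaction setting, a mistake at a rare state occurs during these times with probability at least $1-(1-p)^k$.*

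*Proof.* Draw the free states of all $N+1$ episodes in advance. Call $t$ fresh if the test draw at time $t$ is rare and differs from all $N$ training draws at that time. These events are independent, each with probability $p/\kappa$.

Given the draws, a free test episode makes a mistake at a fresh time with conditional probability $\kappa$, because the expert's action there has influenced nothing so far. Averaging over the draws proves the claim. ∎

**Lower bound in Theorem 3.** Let $M=\lceil1/\delta\rceil$ and $R=S-M-2$. Then $p\ge(1-5\delta)\kappa S/(eN)$ and $pH\le\delta$.

The other $M+1$ states form a queue with length $x\in\{0,\dots,M\}$. When the free period ends, the episode enters the queue at $x=0$ and never leaves it. The reward there is $1-\mu_-\mathbf 1\{x>0\}$. The length is updated to

$$\min\{M,\ x-b\,\mathbf 1\{x>0\}+a\},$$

where $a$ indicates a mistake and $b$ is an independent $\mathrm{Bernoulli}(1/\mu_+)$ variable. Under the expert, one extra unit in the queue costs at most $\mu_-\mu_+=\mu$ in expectation. Hence the instance is $\mu$-recoverable.

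The data never contain a queue state, so the indicators $a$ are independent $\mathrm{Bernoulli}(\kappa)$ variables. Raising the mean of $b$ to $\sigma=\max\{\kappa,1/\mu_+\}$ can only shorten the queue, by a monotone coupling. Run this modified queue for $n$ steps from zero. Let $U$ be the expected number of steps with $x>0$, and let $O$ be the expected number of arrivals removed by the cap.

Before the cap is applied, $x^2$ increases by at most $1$ per step in expectation, since $\sigma\ge\kappa$. Each removed arrival lowers $x^2$ by $2M+1$. Thus $O\le n/(2M+1)\le\kappa\delta n$. Counting arrivals and departures gives $\kappa n-\sigma U-O\le M\le4\kappa/\delta$.

Since $\mu_-\kappa/\sigma=\nu$, the expected loss over $n$ steps in the queue is at least

$$\nu\max\{0,\ (1-\delta)n-4/\delta\}.$$

This is nondecreasing in $n$. By Lemma 4, the time of the first mistake at a rare state is stochastically at most a geometric variable with parameter $p$, up to time $H$. Therefore

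$$\mathfrak R_{\rm off}\ge\nu p(1-pH)\Big[(1-\delta)\frac{H(H-1)}2-\frac{4H}\delta\Big]\ge(1-16\delta)\frac{\kappa\nu SH^2}{2eN}.\qquad∎$$

**Proof of Theorem 4.** By (1), every policy has suboptimality at most $\mu_-H$. Together with Theorems 1 and 3, this gives the upper bounds. For the lower bounds take $R=\min\{S-2,N+1\}$, so that $p\gtrsim\min\{1,S/N\}$, and add one state $z$.

*Active setting.* Let $k=\min\{\lfloor(\mu_++1)/2\rfloor,\lfloor H/2\rfloor\}$, so that $k\ge\mu_+/3$. Divide time into $\lfloor H/(2k)\rfloor$ blocks of length $2k$, and give reward $1$ at any remaining times. Each block starts free. A mistake at a rare state leads to $z$, with reward $1-\mu_-$, for the rest of the block.

A mistake costs at most $(2k-1)\mu_-\le\mu$, so the instance is $\mu$-recoverable. Applying Lemma 4 to the first half of each block gives

$$\mathfrak R_{\rm act}\ge\Big\lfloor\frac H{2k}\Big\rfloor k\mu_-\big(1-(1-p)^k\big)\gtrsim\mu_-H\min\{1,\mu_+S/N\}.$$

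*No-interaction setting.* Make $z$ absorbing, with reward $1$ for the expert's action and $1-\mu_-$ otherwise. This instance is $\mu$-recoverable, and the data never contain $z$. With $k=\lfloor H/2\rfloor$, Lemma 4 gives

$$\mathfrak R_{\rm off}\ge\kappa\mu_-k\big(1-(1-p)^k\big)\gtrsim\mu_-H\min\{1,SH/N\}.\qquad∎$$

### 5.4 Proof of Theorem 5

Write $n=N+1$. For a finitely supported distribution $\Gamma$ on realizable sequences, define the Bayes error in round $j$ by

$$b_j(\Gamma)=\mathbb E\big[1-\max_a\Pr(y_j=a\mid x_{1:j},y_{1:j-1})\big].$$

**Lemma 5.** *The minima defining $\varepsilon_N$ and $\mathsf M_k$ are attained. Moreover, $\varepsilon_N=\sup_\Gamma\min_{j\le n}b_j(\Gamma)$ and $\mathsf M_k=\sup_\Gamma\sum_{j\le k}b_j(\Gamma)$.*

*Proof.* We use the following form of the minimax theorem [14]. Suppose a function on a product of two convex sets is affine in each argument, the first set is compact Hausdorff, and the function is continuous in the first argument. Then the minimum over the first set and the supremum over the second can be exchanged.

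Parametrize $(w,p)$ by $w$ and the products $w_jp(a\mid x_{1:j},y_{1:j-1})$. These parameters form a convex set that is compact in the product topology. The expected weighted loss under $\Gamma$ is affine in them and depends on finitely many coordinates. It is also affine in $\Gamma$. For fixed $\Gamma$, its minimum is $\min_jb_j(\Gamma)$. The same argument with fixed weights applies to $\mathsf M_k$. ∎

**Upper bound.** Take an optimal pair $(w,p)$ and run one copy of $p$ for each time $t$. In episode $j$, this copy has received the $j-1$ labeled features seen at time $t$ in earlier episodes. Together, the copies define a policy $\pi^j$. Run $\pi^1,\dots,\pi^N$, and return $\pi^j$ with probability $w_j$ for $j\in[n]$.

For the analysis, add an episode of $\pi^n$. For each $t$ and every realization, the copy at time $t$ has weighted loss at most $\varepsilon_N$. By (1), the expected suboptimality is at most $\mu H\varepsilon_N$. It is also at most $H$.

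**Construction for the lower bound.** Put $\varepsilon=\varepsilon_N-\delta$, and choose $\Gamma$ with $b_j(\Gamma)\ge\varepsilon$ for all $j\le n$. We may assume $\varepsilon>5\delta$, since otherwise there is nothing to prove. Set

$$\alpha=\delta/n,\qquad B=\alpha^{-2},\qquad U=\lceil n/\delta\rceil,\qquad W=\lfloor H/U\rfloor,\qquad\theta_j=1-j\alpha\ge1-\delta\quad(0\le j\le n).$$

Independently for each $t$, the prior draws a sequence $(x_{t,j},y_{t,j})_{j\le n}\sim\Gamma$ and takes some $f_t\in\mathcal F$ that realizes it. It also draws an independent *decoy level* $D_t$. This equals each $j\in[n]$ with probability $\alpha$, and equals $\infty$ otherwise. Thus $\Pr[D_t>j]=\theta_j$.

A state consists of a level $j\in[n]$, three counters $c,c',c^-\in\{0,\dots,W\}$, a flag, and a feature. The feature is $\bot$ or one of the finitely many points used by $\Gamma$, and $\phi$ returns it. Initially $j=1$ and the counters are zero.

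Each episode has, at each time, an independent coin with success probability $\alpha$. At time $t$ and level $j$:

- If $D_t>j$, the state is flagged and shows $x_{t,j}$. A mistake increments $c$.
- If $D_t=j$ and the coin succeeds, the state is flagged and shows $x_{t,j}$. A mistake increments $c'$.
- Otherwise the state is unflagged and shows $\bot$. The action has no effect.

Counters saturate at $W$. The first $UW$ times form $U$ *windows* of length $W$. At the end of a window, the MDP computes the score

$$Z=Bc'-c/\theta_j .$$

If $Z>\delta W$ and $j<n$, the level rises by one. In every case the MDP then sets $c^-=c$ and resets $c$ and $c'$. The reward is $1-\min\{1,\mu c^-/W\}$ within the windows and $1$ afterwards.

One mistake followed by expert actions changes $c$ by at most one. This changes the total reward of the next window by at most $\mu$ and affects no other reward. The instance is therefore $\mu$-recoverable.

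**Analysis.** Freedman's inequality [15] states that a sum of martingale differences, bounded by $B$ in absolute value and with conditional variances summing to at most $v$, is at least $a$ with probability at most $\exp(-a^2/(2v+2Ba))$. We always use $v=4BW$ and $a=\delta W$, for which the bound is at most

$$\gamma=\exp\big(-\delta^2W/(9B)\big).$$

For a large enough $C$, the hypothesis on $H$ ensures $4nU\gamma\le\delta$ and $UW\ge(1-\delta)H$.

Regard the test episode as episode $n$. We analyze the *capped process*, in which episode $i$ is not allowed to rise above level $i$.

**Lemma 6.** *With probability at least $1-nU\gamma$, for every $i\in[n]$, each window that episode $i$ spends at level $i$ has $Z\le\delta W$. On this event the capped and true processes coincide.*

*Proof.* Fix $i$ and a window. Earlier episodes use only levels below $i$. They are therefore determined by their coins and the variables

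$$\big(x_{t,1:i-1},\ y_{t,1:i-1},\ \min\{D_t,i\}\big),\qquad t\in[H].$$

Condition on these, and reveal the remaining variables and the coins of episode $i$ in order of $t$. Let $\xi_t$ be the increment of the score at time $t$ if the level is $i$, and zero otherwise. If $D_t<i$, then $\xi_t=0$.

Suppose the level is $i$ and $D_t\ge i$. The two flagged cases have conditional probabilities $\theta_i/\theta_{i-1}$ and $\alpha^2/\theta_{i-1}$. Which case occurs is independent of $(x_{t,i},y_{t,i})$, and both cases give the learner the same state and the same expert answer. They therefore have the same conditional mistake probability $r$. Hence

$$\mathbb E[\xi_t\mid\text{past}]=\frac r{\theta_{i-1}}\Big(B\alpha^2-\frac{\theta_i}{\theta_i}\Big)=0,\qquad\mathbb E[\xi_t^2\mid\text{past}]\le\frac{B+1/\theta_i}{\theta_{i-1}}\le4B .$$

Also $|\xi_t|\le B$. Apply Freedman's inequality and take a union bound over episodes and windows. ∎

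**Lemma 7.** *In the capped process, with probability at least $1-3nU\gamma$, every window of the test episode ends with $Bc'\ge(\varepsilon-3\delta)W$.*

*Proof.* Call $t$ *hidden* if $D_t<\infty$ and all $N$ training coins at time $t$ fail. Let $b_{t,j}$ be the conditional Bayes error in round $j$ given $(x_{t,1:j-1},y_{t,1:j-1})$, so that $\mathbb Eb_{t,j}=b_j(\Gamma)$. Define

$$a_{t,j}=\alpha^{-1}b_{t,j}\,\mathbf 1\{t\text{ is hidden},\ D_t=j\}.$$

For fixed $j$, these variables are independent across $t$ and lie in $[0,1/\alpha]$. Their variances are at most $1/\alpha$, and their means are $(1-\alpha)^Nb_j(\Gamma)\ge\varepsilon-\delta$.

Apply Freedman's inequality to the centered versions of $-a_{t,j}$ and $\alpha^{-1}\mathbf 1\{D_t=j\}$. With probability at least $1-2nU\gamma$, every window and every $j$ satisfy

$$\sum_{t\in\text{window}}a_{t,j}\ge(\varepsilon-2\delta)W,\qquad\#\{t\in\text{window}:D_t=j\}\le2\alpha W.\tag{6}$$

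Now condition on all the $D_t$, all training coins, the full sequences at times that are not hidden, and the first $D_t-1$ examples at hidden times. This determines the training history and whether (6) holds. Suppose it holds, and reveal the remaining variables and the test coins in order of $t$.

In a test window at level $j$, set $\zeta_t=B$ if $t$ is hidden, $D_t=j$, the test coin succeeds and the policy makes a mistake. Otherwise set $\zeta_t=0$. The policy cannot query the expert, so

$$\mathbb E[\zeta_t\mid\text{past}]\ge B\alpha\, b_{t,j}\,\mathbf 1\{t\text{ is hidden},\ D_t=j\}=a_{t,j}.$$

By (6), the conditional variances in the window sum to at most $B^2\alpha\cdot2\alpha W=2BW$. Thus $Bc'\ge\sum_t\zeta_t\ge(\varepsilon-3\delta)W$ except with probability at most $\gamma$. A union bound over the windows completes the proof. ∎

With probability at least $1-\delta$, the events of Lemmas 6 and 7 both hold. Every test window with $Z>\delta W$ then raises the level, so there are at most $n-1$ such windows. Each other test window ends with

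$$c\ge\theta_j(Bc'-\delta W)\ge(1-\delta)(\varepsilon-4\delta)W\ge(\varepsilon_N-6\delta)W.$$

At least $U-n\ge(1-\delta)U$ of these windows have a successor, and each successor has loss at least $W\min\{1,\mu(\varepsilon_N-6\delta)\}$. Since the loss is nonnegative and $UW\ge(1-\delta)H$, the lower bound follows. ∎

### 5.5 Proof of Theorem 6

**Lemma 8.** *For all $k$ and $N$,*

$$\frac{\mathsf M_k}{N+1+k}\le\varepsilon_N\le\frac{\mathsf M_{N+1}}{N+1}.$$

*Hence $N\varepsilon_N\to\mathsf M(\mathcal F)$ as $N\to\infty$.*

*Proof.* Uniform weights give the upper bound. For the lower bound, take $\Gamma$ on sequences of length $k$ with $E=\sum_ib_i(\Gamma)>0$. If none exists, then $\mathsf M_k=0$. Set $n_i=\lfloor(N+1+k)b_i(\Gamma)/E\rfloor$, so that $\sum_in_i\ge N+1$.

Form consecutive intervals of lengths $n_1,\dots,n_k$. Place the $i$th example at an independent uniform position in interval $i$, omitting it if $n_i=0$. Fill the other positions with $\bot$, and keep the first $N+1$ positions.

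A position in interval $i$ holds the $i$th example with probability $1/n_i$. The predictor has then seen only a subset of the earlier examples, at independent positions. Its Bayes error is therefore at least $b_i(\Gamma)/n_i\ge E/(N+1+k)$. Now apply both identities of Lemma 5. ∎

Theorem 5 and Lemma 8 give $\mathfrak R_{\rm act}(\mathcal F)\le\mathsf M(\mathcal F)\mu H/(N+1)$.

For the lower bound, fix $\eta\in(0,1)$. By Lemma 8, we can choose $N_0\ge\eta^{-3}$ with $\mu\varepsilon_{N_0}\le1$ and $N_0\varepsilon_{N_0}\ge(1-\eta)\mathsf M(\mathcal F)$. For every sufficiently large $H$, Section 5.4 gives a prior under which any learner with $N_0$ episodes has expected loss at least $(1-\eta)\mu H\varepsilon_{N_0}$.

For $N\ge N_0$, modify these instances as follows. With probability $q=(1-\eta)N_0/N$, an episode proceeds as before. Otherwise it starts in an absorbing state with feature $\bot$ and reward $1$. This preserves recoverability.

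By Chebyshev's inequality, at most $N_0$ training episodes proceed as before, except with probability at most $1/(\eta^2N_0)\le\eta$. The set of these episodes is independent of the instance. Given any such set of size at most $N_0$, the learner can be simulated with $N_0$ episodes of the original instance. Its expected loss is therefore at least

$$(1-\eta)\cdot q\cdot(1-\eta)\mu H\varepsilon_{N_0}\ge(1-\eta)^4\,\frac{\mathsf M(\mathcal F)\,\mu H}N .$$

The threshold on $H$ does not depend on $N$, and $\eta$ is arbitrary. ∎
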